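# HOW MANY STRICTLY FEASIBLE RELAXATIONS DOES AN MPEC NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mathematical program with equilibrium constraints (MPEC) that has $C^2$ data and $n$ complementarity pairs. A theorem of DeMiguel, Friedlander, Nogales, and Scholtes provides $5^n$ fixed relaxations with the following property: a strongly stationary point satisfying MPEC-LICQ, weak strict complementarity, and a strong second-order condition is a nondegenerate solution of one of them. We ask how many are needed, when a relaxation is any finite system of $C^1$ inequalities in the complementarity variables, chosen independently of the data.

The answer is exactly $(4^{n+1}-1)/3$, and $5^n$ is optimal if the pairs are relaxed separately. If some complementarity multiplier is nonzero and at most $r<n$ biactive pairs have a zero multiplier, the answer is $\sum_{t=0}^r3^t\binom{n+1}{t+1}$, which is $n+1$ for $r=0$.

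Moreover, $n+1$ fixed relaxations, and no fewer, preserve with LICQ every local minimizer that satisfies MPEC-LICQ and has a nonzero complementarity multiplier. No second-order or strict complementarity condition is needed. For $n\ge2$, no finite family of $C^2$ relaxations achieves this. Finally, if each pair shares constraints with at most $d$ pairs, then $\exp\Theta(n/d+\log n)$ relaxations are necessary and sufficient to turn every strongly stationary point satisfying MPEC-LICQ into a KKT point satisfying MFCQ.

**Key words.** mathematical programs with equilibrium constraints, exact relaxation, strict feasibility, constraint qualifications, lower bounds

**AMS subject classifications.** 90C30, 90C33, 90C46

## 1. Introduction.

When an optimization model contains an equilibrium, the equilibrium conditions usually enter as complementarity constraints. Written as smooth inequalities, these constraints cannot all hold strictly at any point. A solver for nonlinear programs (NLPs) is therefore often given an enlarged feasible region. Enlarging the region normally moves the solution. This paper concerns enlargements that leave it in place.

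The problem under study is

$$\boxed{\begin{array}{lll}\text{(MPEC)}\qquad&\underset{x}{\text{minimize}}&f(x)\\&\text{subject to}&c(x)=0,\quad x_0\ge0,\quad\min(x_1,x_2)=0.\end{array}}$$

Here $x=(x_0,x_1,x_2)$, with $x_1,x_2\in\mathbb R^n$ and $n\ge1$. The functions $f$ and $c$ are twice continuously differentiable. The variables $x_0$ and the equations $c$ may be absent.

### 1.1. Other work on relaxations.

Scholtes [14] bounds the componentwise product $x_1\circ x_2$ by a parameter that tends to zero. The schemes of Kanzow and Schwartz [6] and of Lämmel and Shikhman [8] have stronger convergence properties, but their regions also lose their interior in the limit. The relaxation of Steffensen and Ulbrich [15] keeps strongly stationary solutions in place for small parameter values, but it adds interior only near the corner of each pair. Penalty methods [2, 9, 12] avoid the difficulty by changing the objective, with a weight that depends on the problem.

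DeMiguel, Friedlander, Nogales, and Scholtes [4] found that a relaxation can be both exact and strictly feasible at a solution. They use

$$x_1\ge-\delta_1,\qquad x_2\ge-\delta_2,\qquad x_1\circ x_2\le\delta_c,\tag{1.1}$$

and let the signs of the multipliers decide which parameters vanish. Related multiplier-based rules appear in the bounding algorithm of Wang and Biegler [16] and in the solver CCOpt [10].

In [4, Theorem 3.1] the sizes of the positive parameters are irrelevant. For each pair, $(\delta_1,\delta_2,\delta_c)$ may be taken from the list

$$(0,0,1),\quad(0,1,1),\quad(1,0,1),\quad(1,1,1),\quad(1,1,0).$$

That theorem thus provides $5^n$ relaxations which serve all MPECs with $n$ pairs, and the update rule of [4] identifies the right one. It is natural to ask how short such a list can be. We know of no earlier treatment of this question.

We answer it by coupling the pairs. Section 3 constructs explicit families of cubic relaxations, and section 4 proves that their sizes are optimal. For strongly stationary points satisfying MPEC-LICQ, the counts are as follows.

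| Required of the relaxed problem | Pairs relaxed separately | Pairs coupled |
|---|---|---|
| KKT conditions and LICQ | $2^n$ | $n+1$ |
| Nondegeneracy, under the hypotheses of [4] | $5^n$ | $(4^{n+1}-1)/3$ |

The last entry drops to $n+1$ if the complementarity multipliers are not all zero and those of the biactive pairs are positive. Theorem 4.3 gives all intermediate values.

Coupling also preserves minimizers that (1.1) loses. In section 5 we show that, under MPEC-LICQ, one nonzero complementarity multiplier is enough for a local minimizer to survive one of $n+1$ fixed relaxations. In section 6 we determine how much coupling a short list requires.

Some ingredients are borrowed. The maximal ratio in Lemma 3.3 is modeled on the basic multiplier of Fletcher, Leyffer, Ralph, and Scholtes [5]. Lemma 4.2 constructs a fooling set, as in communication complexity [7], and Proposition 4.5 uses the classical bound on positive spanning sets [3]. Lemma 5.1 adapts a concavity argument that goes back to Raghavachari [11]. The negative curvature of the complementarity product is exploited similarly in [2].

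### 1.2. Definitions.

We write $u=(x_1,x_2)$, and for a multiplier $z=(z_0,z_1,z_2)$ we write $\zeta=(z_1,z_2)$. Components are indexed by $b=(i,j)$, so that $u_b=u_{ij}=[x_i]_j$, and we say that $b$ lies in *pair* $j$. The same indices refer to the $u$-part of any vector in $x$-space. The unit vectors are $e_b$, the vector of ones is $e$, and $\mathbb R^J$ is the span of $\{e_b\mid b\in J\}$.

Let $\mathcal C=\{u\mid\min(x_1,x_2)=0\}$ and $a_j(u)=u_{1j}+u_{2j}$. Pair $j$ is *biactive* at $u\in\mathcal C$ if $a_j(u)=0$. We set

$$I(u)=\{b\mid u_b=0\},\qquad B(u)=\{b\mid b\text{ lies in a biactive pair}\},\qquad N(u)=I(u)\setminus B(u).$$

For an NLP, LICQ and MFCQ are the linear independence and Mangasarian–Fromovitz constraint qualifications. Either one guarantees strictly feasible points nearby. SCS is strict complementary slackness, and SOSC is the usual second-order sufficient condition. A KKT point satisfying LICQ, SCS, and SOSC is *nondegenerate*.

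**Definition 1.1.** *A* relaxation *is a finite, possibly empty, list $g$ of $C^1$ functions $g_i:\mathbb R^{2n}\to\mathbb R$ that are nonnegative on $\mathcal C$. The corresponding relaxed problem is*

$$\boxed{\begin{array}{lll}(\text{MPEC-}g)\qquad&\underset{x}{\text{minimize}}&f(x)\\&\text{subject to}&c(x)=0,\quad x_0\ge0,\quad g(u)\ge0.\end{array}}$$

For $u\in\mathcal C$, the *active gradients* of $g$ are the $\nabla g_i(u)$ with $g_i(u)=0$. Their nonnegative combinations form the cone $K_g(u)$. An *MFCQ direction* is a vector whose inner product with every active gradient is positive.

## 2. Optimality conditions and complete families.

### 2.1. First-order conditions.

Let $\mathcal L(x,y)=f(x)-y^Tc(x)$, and let $A(x)$ be the Jacobian of $c$. For $u\in\mathcal C$ define

$$Z(u)=\{\zeta\in\mathbb R^{I(u)}\mid\zeta_b\ge0\text{ for }b\in B(u)\}.$$

A triple $(x^*,y^*,z^*)$ is *strongly stationary* if $x^*$ is feasible and

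$$\nabla_x\mathcal L(x^*,y^*)=z^*,\qquad\min(x_0^*,z_0^*)=0,\qquad\zeta^*\in Z(u^*).$$

*MPEC-LICQ* holds if the rows of $A(x^*)$ and the unit vectors of the vanishing components of $x^*$ are linearly independent. A local minimizer satisfying MPEC-LICQ is strongly stationary, with unique multipliers [13].

**Lemma 2.1.** *Every active gradient of a relaxation at $u\in\mathcal C$ belongs to $Z(u)$. Hence $K_g(u)\subseteq Z(u)$.*

*Proof.* An active $g_i$ attains its minimum over $\mathcal C$ at $u$. The point $u+te_b$ lies in $\mathcal C$ for all small $|t|$ if $b\notin I(u)$, and for all $t\ge0$ if $b\in B(u)$. □

In particular, a KKT point of (MPEC-$g$) that is feasible for (MPEC) is strongly stationary.

We call $(u,\zeta)$ a *configuration* if $u\in\mathcal C$ and $\zeta\in Z(u)$. A pair is *degenerate* if it contains an index from

$$S(u,\zeta)=\{b\in B(u)\mid\zeta_b=0\}.$$

For $0\le r<n$, let $\mathcal P_r$ be the set of configurations with $\zeta\ne0$ and at most $r$ degenerate pairs. Let $\mathcal P_n$ be the set of all configurations, including those with $\zeta=0$.

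### 2.2. Strict complementarity and second-order conditions.

Following [4], *MPEC-WSCS* means $\max(x_0^*,z_0^*)>0$. For $J\subseteq I(u^*)$ let

$$\mathcal F(J)=\{p\mid A(x^*)p=0,\ \ [p_0]_i=0\text{ if }[x_0^*]_i=0,\ \ p_b=0\text{ for }b\in J\}.$$

Under MPEC-WSCS, the condition *MPEC-SSOSC* of [4] says that $\nabla^2_{xx}\mathcal L(x^*,y^*)$ is positive definite on $\mathcal F(\operatorname{supp}\zeta^*)$.

**Definition 2.2.** *A family $\mathcal G$ of relaxations is* complete *if, for every MPEC with $n$ pairs, each strongly stationary point satisfying MPEC-LICQ is a KKT point satisfying LICQ of (MPEC-$g$) for some $g\in\mathcal G$.*

*It is* $r$-complete *if, for every such MPEC, each strongly stationary point satisfying MPEC-LICQ, MPEC-WSCS, MPEC-SSOSC, and $(u^*,\zeta^*)\in\mathcal P_r$ is a nondegenerate KKT point of (MPEC-$g$) for some $g\in\mathcal G$.*

In this language, [4, Theorem 3.1] gives an $n$-complete family of size $5^n$.

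## 3. A coupled relaxation scheme.

### 3.1. The relaxations.

Define

$$q_j(u)=a_j(u)\,u_{1j}u_{2j},\qquad M(u)=1+\sum_ja_j(u)^2.$$

Each $q_j$ vanishes on $\mathcal C$. At $u\in\mathcal C$ its gradient is zero if pair $j$ is biactive. Otherwise it equals $a_j(u)^2e_b$, where $b$ is the index of $N(u)$ in pair $j$.

We describe an index set $S$ by two pieces of data. The first is the set $T$ of pairs that it meets. The second is a word $w$ of length $|T|$ over three letters. It records, for each of these pairs in increasing order, whether $S$ contains the first index, the second, or both. We write $S=S[T,w]$.

The family $\mathcal G_r$ has members of two kinds. For each $S$ meeting at most $r$ pairs, it contains

$$g^S:\qquad M(u)\,u_b-\sum_jq_j(u)\ge0\quad(b\notin S).\tag{3.1}$$

For each set $U$ of pairs with $1\le|U|\le r+1$, and each word $w$ of length $|U|-1$, it contains

$$g^{U,w}:\qquad\begin{aligned}-\sum_{j\in U}q_j(u)-2\sum_{j\notin U}q_j(u)&\ge0,\\u_b+\sum_{k\in U:\ b\in D_k}a_k(u)^3&\ge0\quad(\text{all }b),\end{aligned}\tag{3.2}$$

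where $D_k=S[U\setminus\{k\},w]\cup\{(1,k),(2,k)\}$. The cubic shifts take the place of $\delta_1$ and $\delta_2$ in (1.1). Because they depend on $u$, one relaxation can release different bounds on different parts of $\mathcal C$.

All these inequalities hold on $\mathcal C$. The number of systems is

$$\kappa(n,r)=\sum_{t=0}^r3^t\left[\binom nt+\binom n{t+1}\right]=\sum_{t=0}^r3^t\binom{n+1}{t+1}.\tag{3.3}$$

In particular, $\kappa(n,0)=n+1$ and $\kappa(n,n)=(4^{n+1}-1)/3$.

### 3.2. An example.

Let $n=2$ and $\alpha\ne0$, and minimize

$$(u_{11}-1)^2+(u_{12}-1)^2+\alpha u_{21}-u_{22}^2$$

over $\mathcal C$. The point $x_1=(1,1)$, $x_2=0$ is a strict local minimizer, with $z_2=(\alpha,0)$. Every relaxation (1.1) with $\max(\delta_c,\delta_2)>0$ lets $u_{22}$ move in at least one direction, and so it loses this minimizer.

Now use $\mathcal G_0$, and write gradients in the coordinates $(u_{21},u_{22})$. If $\alpha>0$, the active gradients of $g^\emptyset$ are $(2,-1)$ and $(-1,2)$, with multipliers $2\alpha/3$ and $\alpha/3$. If $\alpha<0$, those of (3.2) with $U=\{1\}$ are $(-1,-2)$ and $(0,1)$, with multipliers $|\alpha|$ and $2|\alpha|$. In both cases the point is a nondegenerate minimizer. The nonzero multiplier of the first pair holds the second pair in place.

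### 3.3. Exactness.

We first isolate the property seen in the example.

**Definition 3.1.** *A relaxation $g$* fits *a configuration $(u,\zeta)$ on $J\subseteq I(u)$ if its active gradients form a basis of $\mathbb R^J$ and $\zeta$ is a nonnegative combination of them. The fit is* strict *if, in addition, all coefficients are positive, $g$ is $C^2$, and $p^T\nabla^2g_i(u)p=0$ whenever $g_i(u)=0$ and $p_J=0$.*

**Lemma 3.2.** *Let $(x^*,y^*,z^*)$ be strongly stationary and satisfy MPEC-LICQ. If $g$ fits $(u^*,\zeta^*)$ on $J$, then $x^*$ is a KKT point of (MPEC-$g$) satisfying LICQ. It is nondegenerate if the fit is strict, MPEC-WSCS holds, and $\nabla^2_{xx}\mathcal L(x^*,y^*)$ is positive definite on $\mathcal F(J)$. Under MPEC-WSCS, the last condition follows from MPEC-SSOSC.*

*Proof.* The KKT multipliers are $y^*$, $z_0^*$, and the coefficients of $\zeta^*$. Replacing $\{e_b\mid b\in J\}$ by another basis of $\mathbb R^J$ preserves linear independence, which gives LICQ.

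A strict fit and MPEC-WSCS give SCS. The critical cone is then $\mathcal F(J)$, where the Hessians of the active $g_i$ contribute nothing. This gives SOSC. Finally, $\operatorname{supp}\zeta^*\subseteq J$, so $\mathcal F(J)\subseteq\mathcal F(\operatorname{supp}\zeta^*)$. □

**Lemma 3.3.** *Let $J\neq\emptyset$ and $\omega,\zeta\in\mathbb R^J$. Suppose that $\omega\ge0$, that $M>e^T\omega$, and that $\zeta_b\ge0$ whenever $\omega_b=0$. Define vectors $\ell_b$, $b\in J$, as follows.*

(a) *If $\zeta\ge0$, let $\ell_b=Me_b-\omega$.*

(b) *Otherwise, let $\beta$ maximize $-\zeta_b/\omega_b$ over the indices with $\omega_b>0$. Let $\ell_\beta=\omega_\beta e_\beta-2\omega$, and let $\ell_b=e_b$ for $b\ne\beta$.*

*Then the $\ell_b$ form a basis of $\mathbb R^J$, and $\zeta=\sum_bv_b\ell_b$ with all $v_b\ge0$. If $\zeta\ne0$, and $\zeta_b>0$ for every $b\in J$ with $\omega_b=0$, then all $v_b>0$.*

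*Proof.* In case (a), the determinant of the $\ell_b$ is $M^{|J|-1}(M-e^T\omega)>0$. The coefficients are

$$v_b=\frac{\zeta_b+\lambda\omega_b}{M},\qquad\lambda=\frac{e^T\zeta}{M-e^T\omega},$$

and $\lambda>0$ if $\zeta\ne0$.

In case (b), the vectors form a basis because component $\beta$ of $\ell_\beta$ is $-\omega_\beta\ne0$. With $\lambda=-\zeta_\beta/\omega_\beta>0$, the coefficients are $v_\beta=\lambda$ and

$$v_b=\zeta_b+2\lambda\omega_b\ge\lambda\omega_b\qquad(b\ne\beta).$$

The sign claims follow from these formulas. □

**Theorem 3.4.** *Every configuration is fitted by a member of $\mathcal G_0$. Every $(u,\zeta)\in\mathcal P_r$ is fitted strictly by a member of $\mathcal G_r$, with $J=I(u)\setminus S(u,\zeta)$ if $\zeta\ne0$. Consequently $\mathcal G_0$ is complete, and $\mathcal G_r$ is $r$-complete for $0\le r\le n$.*

*Proof.* We begin with the second claim. If $\zeta=0$, then $r=n$. The empty system is then a member of (3.1), and it fits strictly on $J=\emptyset$.

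Suppose that $\zeta\ne0$. Write $S=S(u,\zeta)=S[T,w]$, and set

$$J=I(u)\setminus S,\qquad\omega=\sum_j\nabla q_j(u).$$

The vector $\omega$ is positive on $N(u)\subseteq J$ and zero elsewhere, and $e^T\omega=M(u)-1$. Also, $\zeta$ is positive on $J\setminus N(u)$. Lemma 3.3 therefore applies and gives positive coefficients.

If $\zeta\ge0$, choose $g^S$. Its active constraints are those with $b\in J$, and their gradients are $M(u)e_b-\omega$. These are the vectors of case (a).

Otherwise, let $k$ be the pair containing $\beta$. It is not biactive, so $k\notin T$. Choose $g^{U,w}$ with $U=T\cup\{k\}$. Then $D_k=S\cup\{(1,k),(2,k)\}$, while $a_k(u)>0$ and $a_j(u)=0$ for $j\in T$. The constraint indexed by $b$ in (3.2) is thus active exactly when

$$b\in I(u)\setminus D_k=J\setminus\{\beta\}.$$

Its shift then involves only biactive pairs, so its gradient is $e_b$. The first constraint is active, and its gradient is $\omega_\beta e_\beta-2\omega$ because $\nabla q_j(u)=0$ for $j\in T$. These are the vectors of case (b).

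Next we check the Hessians. Let $p_J=0$. Along the line $u+tp$, all components in $J$ stay zero. Hence $q_j(u+tp)=0$ if pair $j$ is not biactive at $u$. If it is biactive, both $q_j(u+tp)$ and $a_j(u+tp)^3$ are $O(t^3)$. Every active constraint is therefore $O(t^3)$ along the line, and the fit is strict.

For the first claim, repeat the gradient computation with $S=T=\emptyset$ and $J=I(u)$, for any $\zeta\in Z(u)$. Lemma 3.3 now gives nonnegative coefficients. The last claim follows from Lemma 3.2. □

When $\zeta^*\ne0$, positive curvature is needed only on $\mathcal F(J)$, where every variable in $N(u^*)$ is fixed. This is weaker than MPEC-SSOSC if one of those variables has a zero multiplier, as in section 3.2.

## 4. Lower bounds.

### 4.1. The exact count.

The lower bound requires much less than LICQ.

**Definition 4.1.** *A relaxation $g$ is* stable *at $u\in\mathcal C$ if $u^\nu\to u$ in $\mathcal C$, $\zeta^\nu\in K_g(u^\nu)$, and $\zeta^\nu\to\zeta$ together imply $\zeta\in K_g(u)$.*

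*It* captures *$(u,\zeta)$ if it is stable at $u$ and $\zeta\in K_g(u)$. The capture is* strict *if $\zeta$ is a combination of all the active gradients with positive coefficients.*

MFCQ implies stability, because taking inner products with an MFCQ direction bounds the coefficients of $\zeta^\nu$. Stability also follows directly from the much weaker cone-continuity property [1], which does not require an interior.

Each configuration $(u^*,\zeta)$ arises from the test problem

$$\underset{u\in\mathcal C}{\text{minimize}}\quad\zeta^T(u-u^*)+\tfrac12\|u-u^*\|^2.\tag{4.1}$$

Here $u^*$ is a strict local minimizer with multiplier $\zeta$, and MPEC-LICQ, MPEC-WSCS, and MPEC-SSOSC hold. So a complete family captures every configuration, and an $r$-complete family strictly captures every element of $\mathcal P_r$.

For $0\le k\le n$, let $Y_k$ be the set of vectors $\zeta$ with

$$(\zeta_{1j},\zeta_{2j})=(0,-1)\ \text{ for }j\le k,\qquad\zeta_{1j},\zeta_{2j}\in\{0,1\}\ \text{ for }j>k.$$

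Given $\epsilon_1,\dots,\epsilon_n>0$, put $u^k=\sum_{j\le k}\epsilon_je_{1j}$. The configurations $(u^k,\zeta)$ with $\zeta\in Y_k$ form *level* $k$.

**Lemma 4.2.** *For any finite family $\mathcal G$ of relaxations, the $\epsilon_j$ can be chosen so that*

(a) *no member that is stable at $u^k$ captures a configuration of a level $l>k$;*

(b) *no member strictly captures two configurations of the same level.*

*Proof.* We choose the $\epsilon_j$ in order, starting with $u^0=0$ and $W_{-1}=\mathbb R^{2n}$. Suppose that $u^k$ lies in an open set $W_{k-1}$, where $k<n$.

Let $g\in\mathcal G$ be stable at $u^k$, and let $\zeta\in Y_l$ with $l>k$. Pair $l$ is biactive at $u^k$ and $\zeta_{2l}=-1$, so $\zeta\notin K_g(u^k)$ by Lemma 2.1. By stability, $\zeta\notin K_g(u)$ for all $u\in\mathcal C$ near $u^k$.

There are finitely many such $g$ and $\zeta$. Hence one open neighborhood $W_k\subseteq W_{k-1}$ of $u^k$ serves for all of them. Choose $\epsilon_{k+1}$ so that $u^{k+1}\in W_k$. At the end of the construction, $u^l\in W_k$ whenever $l>k$. This proves (a).

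For (b), suppose that $g$ strictly captures $(u^k,\zeta)$, and let $b\in B(u^k)$. Component $b$ of every active gradient is nonnegative. Thus $\zeta_b=0$ exactly when all these components vanish. This condition depends only on $g$ and $u^k$, and it determines $\zeta$ within $Y_k$. □

**Theorem 4.3.** *The least size of a complete family is $n+1$. For $0\le r\le n$, the least size of an $r$-complete family is*

$$\kappa(n,r)=\sum_{t=0}^r3^t\binom{n+1}{t+1}.$$

*The lower bounds remain valid if LICQ for the relaxed problem is weakened to stability and SOSC is not required.*

*Proof.* Theorem 3.4 gives the upper bounds. For the lower bounds we may assume that the family is finite and apply Lemma 4.2. By part (a), no member captures configurations of two different levels. Hence a complete family has at least $n+1$ members.

Level $k$ contains $3^t\binom{n-k}t$ configurations with exactly $t$ degenerate pairs. The multiplier $\zeta=0$ occurs only for $k=0$ and $t=n$, so all those with $t\le r$ belong to $\mathcal P_r$. By parts (a) and (b), no member strictly captures two of them. Their number is

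$$\sum_{t=0}^r3^t\sum_{k=0}^n\binom{n-k}t=\sum_{t=0}^r3^t\binom{n+1}{t+1}.\qquad\square$$

Lemma 4.2 also shows that at least $n$ members of any finite complete family are unstable at the origin. The region (1.1) with $\delta_c=0$ is pinched at the origin, and no finite complete family can avoid singularities of this sort.

### 4.2. Separate relaxations.

Partition the pairs into blocks of sizes $n_1,\dots,n_s$. A relaxation *respects* the partition if each of its inequalities involves only one block.

**Corollary 4.4.** *Among families that respect the partition, the least sizes of a complete and of an $n$-complete family are, respectively,*

$$\prod_i(n_i+1)\qquad\text{and}\qquad\prod_i\frac{4^{n_i+1}-1}3.$$

*For blocks of one pair these numbers are $2^n$ and $5^n$. Thus the scheme of [4] is optimal among those that relax the pairs separately.*

*Proof.* Such a relaxation is a list $g=(g^1,\dots,g^s)$ of relaxations of the blocks, and $K_g$ is the product of the cones $K_{g^i}$. Fits and strict fits are preserved under products. Theorem 3.4 and Lemma 3.2 therefore give the upper bounds.

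Conversely, if $g$ captures a configuration, strictly or not, then each $g^i$ does the same for its block. To see that stability is inherited, vary one block and use zero multipliers in the others. Apply Lemma 4.2 in each block to all the factors that occur in the family. This gives $n_i+1$ configurations of which no factor captures two, and $\kappa(n_i,n_i)$ of which no factor strictly captures two. The Cartesian products of these sets give the lower bounds. □

### 4.3. Relaxations tailored to the constraints.

Under MFCQ, the bound $n+1$ holds for each individual constraint system.

**Proposition 4.5.** *Fix $c$, and suppose that MPEC-LICQ holds at some feasible point. Allow $g$ to depend on all of $x$, and require $g\ge0$ only on the feasible set of (MPEC). Suppose that, for every linear $f$, each strongly stationary point satisfying MPEC-LICQ is a KKT point satisfying MFCQ for some member of a family. Then the family has at least $n+1$ members.*

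*Proof.* By the implicit function theorem, there is a feasible $x$ satisfying MPEC-LICQ with $x_0>0$ and no biactive pair. Then $I=I(u)$ has $n$ elements. The point is strongly stationary for $f=\zeta^Tu$ for every $\zeta\in\mathbb R^I$.

For each member whose relaxed problem satisfies MFCQ at $x$, fix an MFCQ direction $p^g$ in the null space of $A(x)$. If $\zeta\ne0$ and $x$ is a KKT point for that member, then MPEC-LICQ forces some multiplier of $g$ to be positive. Hence $\zeta^Tp^g_I>0$. But for any $n$ or fewer vectors in $\mathbb R^n$, some nonzero vector has a nonpositive inner product with all of them. □

## 5. Local minimizers without second-order conditions.

### 5.1. A family of size $n+1$.

We now drop MPEC-WSCS and all curvature assumptions. To control degenerate pairs, we replace $q_j$ by a function that dominates $u_{1j}u_{2j}$ near the corner of the nonnegative quadrant:

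$$\psi_j(u)=\frac{u_{1j}u_{2j}}{\sqrt{\rho_j}},\qquad\rho_j=(u_{1j}^2+u_{2j}^2)^{1/2},$$

with $\psi_j=0$ if $\rho_j=0$. As a function of pair $j$, it is positively homogeneous of degree $3/2$ and smooth off the origin. It is therefore $C^1$, with zero gradient at the corner. Let $\widetilde M(u)=n+\|u\|^2$, and note that

$$\sum_j\sqrt{\rho_j}<\widetilde M(u).\tag{5.1}$$

The relaxations are

$$\begin{aligned}h^0:&\quad\widetilde M(u)\,u_b-\sum_j\psi_j(u)\ge0\quad(\text{all }b),\\h^k:&\quad-\psi_k(u)-2\sum_{j\ne k}\psi_j(u)\ge0,\qquad u_b\ge0\quad(b\text{ not in pair }k),\end{aligned}$$

for $k=1,\dots,n$.

For a local minimizer $x^*$, write $I,B,N$ for the index sets at $u^*$, and let $J=I\setminus S(u^*,\zeta^*)$. Let $Q(u)$ be the sum of $u_{1j}u_{2j}$ over the pairs that are biactive at $u^*$. Order symbols refer to the limit $x\to x^*$.

**Lemma 5.1.** *Let $x^*$ be a local minimizer satisfying MPEC-LICQ. There is a constant $\pi\geq0$ such that*

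$$f(x)-f(x^*)\ge(\zeta^*_J)^Tu_J-\pi Q(u)-o(\|u_J\|)$$

*for all $x$ near $x^*$ with $c(x)=0$, $x_0\ge0$, and $u_B\ge0$.*

*Proof.* By MPEC-LICQ, the manifold $c=0$ has a $C^2$ parametrization $X(\xi,\eta)$ near $x^*=X(0,0)$ in which $\xi=u_I$ and $\eta$ includes the components of $x_0$ that vanish at $x^*$. Put $F=f\circ X-f(x^*)$. Strong stationarity gives $\nabla_\xi F(0,0)=\zeta_I^*$. Let $\pi$ bound $\|\nabla^2F\|$ near the origin.

Write $x=X(\xi,\eta)$, and obtain $\hat\xi$ from $\xi$ by setting the components in $J$ to zero. By the mean value theorem,

$$F(\xi,\eta)=F(\hat\xi,\eta)+(\zeta^*_J)^T\xi_J+o(\|\xi_J\|).$$

For a biactive pair $j$, the second derivative of $F+\pi Q$ along $e_{1j}-e_{2j}$ is at most $2\pi-2\pi=0$. So we can move along this direction or its negative, without increasing $F+\pi Q$, until one component of the pair is zero and the other is nonnegative. The move preserves $\eta$ and the $\ell_1$-norm of the first argument.

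Start at $(\hat\xi,\eta)$ and do this for each biactive pair. Since $N\subseteq J$, the final point is feasible for (MPEC) and close to $x^*$. There $F\ge0$ and $Q=0$. Hence

$$F(\hat\xi,\eta)\ge-\pi Q(\hat\xi)\ge-\pi Q(\xi).\qquad\square$$

**Theorem 5.2.** *Let $x^*$ be a local minimizer of (MPEC) satisfying MPEC-LICQ, with $\zeta^*\ne0$. Then, for some $k\in\{0,\dots,n\}$, it is a local minimizer of (MPEC-$h^k$) at which LICQ holds. Every nearby point that is feasible for (MPEC-$h^k$) but not for (MPEC) has a strictly larger objective value.*

*No family of fewer than $n+1$ relaxations preserves all such minimizers, even if LICQ is weakened to MFCQ.*

*Proof.* The vector $\omega=\sum_j\nabla\psi_j(u^*)$ is supported on $N$, and its entry in pair $j$ is $\sqrt{a_j(u^*)}$. By (5.1), Lemma 3.3 applies with $M=\widetilde M(u^*)$. Take $k=0$ in case (a), and take the pair containing $\beta$ in case (b).

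The active gradients of $h^k$ are the vectors of Lemma 3.3 for the index set $I$. Hence LICQ holds by Lemma 3.2. Applying Lemma 3.3 to the index set $J$, with the same $\beta$, gives

$$\zeta^*=\sum_{b\in J}v_b\ell_b,\qquad\underline v:=\min_{b\in J}v_b>0.$$

We next show that $h^k(u)\ge0$ implies $u_B\ge0$. For $k\ge1$ these bounds are among the constraints. For $k=0$, suppose that $m=\min_bu_b<0$. Then $\psi_j(u)\ge m\sqrt{\rho_j}$ for every $j$, and so

$$\widetilde M(u)\,m\ge\sum_j\psi_j(u)\ge m\sum_j\sqrt{\rho_j}.$$

This contradicts (5.1).

Now let $x$ be feasible for (MPEC-$h^k$) and near $x^*$. Let $\Psi\ge0$ be the sum of $\psi_j(u)$ over the pairs that are biactive at $u^*$. If $b\in N$ lies in pair $j$, then $\psi_j(u)=u_b(\omega_b+o(1))$. For each $b\in J$, the constraint whose gradient at $u^*$ is $\ell_b$ therefore has the form

$$\gamma_b\ge\theta_b\Psi,\qquad\gamma_b=\ell_b^Tu_J+o(\|u_J\|).$$

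Here every $\theta_b$ equals $1$ if $k=0$. Otherwise $\theta_\beta=2$ and the other $\theta_b$ vanish.

It follows that all $\gamma_b\ge0$ and that $\Gamma=\sum_{b\in J}\gamma_b\ge\Psi$. Because the $\ell_b$ form a basis of $\mathbb R^J$, we have $\|u_J\|=O(\Gamma)$. Because $u_{1j}u_{2j}=\sqrt{\rho_j}\,\psi_j$, we have $Q(u)=o(\Psi)=o(\Gamma)$. Lemma 5.1 now gives

$$f(x)-f(x^*)\ge\sum_{b\in J}v_b\gamma_b-o(\Gamma)\ge\tfrac12\underline v\,\Gamma$$

for $x$ close enough to $x^*$. If $\Gamma=0$, then $u_J=0$ and $\Psi=0$, so $u\in\mathcal C$. This proves the first two assertions.

For the last one, a local minimizer satisfying MFCQ is a KKT point. Applied to (4.1), the family must therefore capture every configuration with $\zeta\ne0$. Each of the $n+1$ levels in Lemma 4.2 contains such a configuration. □

The optimal value of an MPEC is the minimum over its $2^n$ branches. Theorem 5.2 leads to an expression as a maximum over $n+1$ problems. For $\delta>0$, let $f_k(\delta)$ be the optimal value of (MPEC-$h^k$) after adding the constraints (1.1) with every parameter equal to $\delta$. The added constraints are inactive on $\mathcal C$.

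**Corollary 5.3.** *Suppose that (MPEC) has a unique global minimizer $x^*$, which satisfies MPEC-LICQ and $\zeta^*\ne0$. Suppose also that, for some $\delta>0$, the points satisfying $c(x)=0$, $x_0\ge0$, $f(x)\le f(x^*)$, and (1.1) form a bounded set. Then for all small $\delta>0$,*

$$f(x^*)=\max_{0\le k\le n}f_k(\delta),$$

*and $x^*$ is the unique global minimizer of at least one of these $n+1$ problems.*

*Proof.* Every $f_k(\delta)$ is at most $f(x^*)$. Take $k$ from Theorem 5.2. If the claim failed, there would be $\delta_\nu\to0$ and points $x^\nu\ne x^*$, feasible for the $k$th problem with parameter $\delta_\nu$, such that $f(x^\nu)\le f(x^*)$. A subsequence converges to a global minimizer of (MPEC), that is, to $x^*$. By Theorem 5.2, its terms are eventually feasible for (MPEC). This contradicts uniqueness. □

### 5.2. Two unavoidable restrictions.

Theorem 5.2 excludes $\zeta^*=0$, and its relaxations are not $C^2$. Neither feature can be removed.

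**Proposition 5.4.** (a) *There is an MPEC with a strict local minimizer, satisfying MPEC-LICQ and $\zeta^*=0$, that is not a local minimizer for any relaxation satisfying MFCQ there.*

(b) *Let $n\ge2$, and let $\mathcal G$ be a finite family of $C^2$ relaxations. There is an MPEC with a unique global minimizer, satisfying MPEC-LICQ and $\zeta^*\ne0$, that is not a local minimizer for any $g\in\mathcal G$ satisfying MFCQ there.*

*Proof.* For (a), take $f=\|x_1-e\|^2-\|x_2\|^2$ and $u^*=(e,0)$. By Lemma 2.1, the active gradients have no $x_1$-components. So there is an MFCQ direction $(0,p_2)$ with $p_2\ne0$. Small steps along it are feasible and decrease $f$.

For (b), take $f=u_{11}+\|u\|^2-\alpha u_{12}u_{22}$. Its unique minimizer on $\mathcal C$ is $0$, with $\zeta^*=e_{11}$. Let $\bar p=e_{12}+e_{22}$, and let $p$ be an MFCQ direction for $g$ at $0$. Each active constraint satisfies

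$$g_i(t\bar p+t^2p)=t\,\nabla g_i(0)^T\bar p+t^2\left(\nabla g_i(0)^Tp+\tfrac12\bar p^T\nabla^2g_i(0)\bar p\right)+o(t^2).$$

The coefficient of $t$ is nonnegative by Lemma 2.1. Scale $p$ so that every coefficient of $t^2$ is positive. The arc is then feasible for small $t>0$, and along it

$$f=(p_{11}+2-\alpha)t^2+O(t^3).$$

Since $p$ does not depend on $\alpha$ and $\mathcal G$ is finite, one large $\alpha$ makes this negative for all the members concerned. □

## 6. Sparse relaxations.

The short families above contain inequalities that involve all the pairs. We now ask how much coupling is necessary, still without auxiliary variables.

Two pairs are *neighbors* in $g$ if they are equal or some $g_i$ depends on both. The *width* of $g$ is the largest number of neighbors of a pair. Let $\tau(n,d)$ be the least number of relaxations of width at most $d$ such that every configuration $(u,\zeta)$ is captured by one that satisfies MFCQ at $u$.

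Under MPEC-LICQ, MFCQ for $g$ implies MFCQ for (MPEC-$g$), because the active gradients lie in $\mathbb R^{I(u)}$. In view of (4.1), $\tau(n,d)$ is thus the count for complete families of width at most $d$, with MFCQ in place of LICQ.

**Theorem 6.1.** *For $1\le d\le n$,*

$$\max\left\{n+1,\ \exp\frac n{13d}\right\}\le\tau(n,d)\le1+n\,2^{1+5n/d}.$$

*Hence $\log\tau(n,d)=\Theta(n/d+\log n)$, and polynomial size is possible exactly when $d=\Omega(n/\log n)$.*

*Proof.* We first prove the lower bounds. Lemma 4.2 gives $n+1$. For the other bound, draw $s=\lceil n/(4d)\rceil$ pairs independently and uniformly, and let $R$ be the set of pairs drawn. With independent uniform signs $\sigma_j$, form the configuration

$$u=\sum_{j\in R}e_{1j},\qquad\zeta=\sum_{j\in R}\sigma_je_{2j}.$$

Fix $g$ of width at most $d$. Call a draw *isolated* if no other draw is its neighbor. Condition on the draws, suppose that $g$ satisfies MFCQ at $u$, and fix an MFCQ direction $p$ independently of the signs.

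Suppose that $\zeta=\sum_iv_i\nabla g_i(u)$, where the sum is over active constraints and $v\ge0$. Since $\zeta$ vanishes on $B(u)$, Lemma 2.1 shows that each gradient with $v_i>0$ is supported on $\{(2,j)\mid j\in R\}$. If $j$ is isolated, one of these gradients has a $(2,j)$-component of sign $\sigma_j$. That constraint depends on no other pair in $R$, so its gradient is a positive multiple of $\sigma_je_{2j}$. Hence $\sigma_jp_{2j}>0$. Thus $p$ determines the sign at every isolated draw.

Let $\nu_-$ and $\nu_+$ count the draws that neighbor an earlier draw and a later draw, respectively. At least $s-\nu_--\nu_+$ draws are isolated. Given the first $t$ draws, the next one neighbors one of them with probability at most $td/n$. Therefore

$$\mathbf E\,4^{\nu_-}\le\prod_{t=0}^{s-1}\left(1+\frac{3td}n\right)\le\exp\frac{3ds(s-1)}{2n}\le\exp\frac{3s}8,$$

and the same holds for $\nu_+$. By the Cauchy–Schwarz inequality, the probability that $g$ captures $(u,\zeta)$ with MFCQ is at most

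$$2^{-s}\,\mathbf E\,2^{\nu_-+\nu_+}\le\exp\left(-\left(\ln2-\tfrac38\right)s\right)\le\exp\left(-\frac n{13d}\right).$$

A union bound over the family completes the lower bound.

We turn to the upper bound. For $d\le2$ it follows from Corollary 4.4. Let $d\ge3$. The relaxation $u\ge0$ handles all $\zeta\ge0$. For each pair $k$, split the other pairs into at most $1+5n/d$ groups of size at most $\lfloor d/3\rfloor$. This is possible because $\lfloor d/3\rfloor\ge d/5$. For each subcollection $G_1,\dots,G_l$ of the groups, listed in a fixed order, put

$$P_0=u_{1k}u_{2k},\qquad P_i=\sum_{j\in G_i}u_{1j}u_{2j},$$

and form the relaxation

$$-P_0-lP_1\ge0,\qquad P_{i-1}-P_i\ge0\ \ (2\le i\le l),\qquad u_b\ge0\ \ (b\text{ not in pair }k).\tag{6.1}$$

For $l=0$ the first inequality reads $-P_0\ge0$. The width is at most $3\lfloor d/3\rfloor$, and there are at most $n2^{1+5n/d}$ such systems.

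Consider a configuration in which $\zeta$ has a negative component. Let $\omega$ be the gradient of $x_1^Tx_2$ at $u$. Let $\beta\in N(u)$ maximize $-\zeta_b/\omega_b$, with maximum $\lambda>0$, and let $k$ be its pair. Select exactly the groups that contain a pair that is not biactive. Then $\sum_{i=0}^l\nabla P_i(u)=\omega$. Since

$$(-P_0-lP_1)+\sum_{i=2}^l(l-i+1)(P_{i-1}-P_i)=-\sum_{i=0}^lP_i,$$

the cone of (6.1) contains $-\omega$. It also contains $\zeta+\lambda\omega$, which is nonnegative and supported on $I(u)\setminus\{\beta\}$. So it contains $\zeta$.

Finally we verify MFCQ. Each $\nabla P_i(u)$ is nonnegative and nonzero. Choose $p$ positive on $I(u)\setminus\{\beta\}$, scaled in each selected group so that $\nabla P_i(u)^Tp=l+1-i$ for $1\le i\le l$. Then choose $p_\beta$ so that $\nabla P_0(u)^Tp<-l^2$. This $p$ is an MFCQ direction. □

The exponential growth is caused by biactivity. If no pair is biactive, the proof always selects every group, and $n+1$ relaxations of width at most three suffice.

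## 7. Conclusions.

The two-sided scheme of [4] is as small as possible if the pairs are relaxed separately. With coupling, the exact size is given by (3.3), and it is polynomial in $n$ for each fixed $r$. Under MPEC-LICQ, a single nonzero complementarity multiplier suffices for a local minimizer to survive one of $n+1$ fixed relaxations that are strictly feasible near it.

These results concern exactness rather than running time. The relaxed problems are nonconvex and may have stationary points that are infeasible for the MPEC. Whether a globally convergent method can be built by switching among the $n+1$ relaxations remains open.

## REFERENCES

[1] R. Andreani, J. M. Martínez, A. Ramos, and P. J. S. Silva, *A cone-continuity constraint qualification and algorithmic consequences*, SIAM J. Optim., 26 (2016), pp. 96–110.

[2] M. Anitescu, P. Tseng, and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Math. Program., 110 (2007), pp. 337–371.

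[3] C. Davis, *Theory of positive linear dependence*, Amer. J. Math., 76 (1954), pp. 733–746.

[4] A.-V. DeMiguel, M. P. Friedlander, F. J. Nogales, and S. Scholtes, *An interior-point method for MPECs based on strictly feasible relaxations*, Working Paper 04-24, Universidad Carlos III de Madrid, 2004. Revised as *A two-sided relaxation scheme for mathematical programs with equilibrium constraints*, SIAM J. Optim., 16 (2005), pp. 587–609. Theorem numbers refer to the working paper.

[5] R. Fletcher, S. Leyffer, D. Ralph, and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim., 17 (2006), pp. 259–286.

[6] C. Kanzow and A. Schwartz, *A new regularization method for mathematical programs with complementarity constraints with strong convergence properties*, SIAM J. Optim., 23 (2013), pp. 770–798.

[7] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

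[8] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[9] S. Leyffer, G. López-Calva, and J. Nocedal, *Interior methods for mathematical programs with complementarity constraints*, SIAM J. Optim., 17 (2006), pp. 52–77.

[10] A. Pozharskiy, F. Pacaud, M. Diehl, and A. Nurkanović, *CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints*, arXiv:2604.18726, 2026.

[11] M. Raghavachari, *On connections between zero-one integer programming and concave programming under linear constraints*, Oper. Res., 17 (1969), pp. 680–684.

[12] D. Ralph and S. J. Wright, *Some properties of regularization and penalization schemes for MPECs*, Optim. Methods Softw., 19 (2004), pp. 527–556.

[13] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

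[14] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[15] S. Steffensen and M. Ulbrich, *A new relaxation scheme for mathematical programs with equilibrium constraints*, SIAM J. Optim., 20 (2010), pp. 2504–2539.

[16] K. Wang and L. T. Biegler, *Piecewise M-stationarity and convergence of a bounding algorithm for mathematical programs with complementarity constraints*, arXiv:2603.23389, 2026.
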